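# A Short Proof of Hyperparameter Optimality for the Nonconvex Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated gradient (AG) method of Ghadimi and Lan applies to sparse learning with nonconvex penalties, but it leaves three sequences of hyperparameters to the user. Yang, Asgharian and Bhatnagar identified the setting that minimizes its complexity upper bound for a convex objective and a constant step size. We give a short proof of their theorem by applying the convergence conditions at a single index, where a certain ratio is largest. The proof needs no auxiliary lemma and no step-by-step optimization. It also removes their assumption on the initial step and shows that the minimizer is unique. Their rate of convergence and their bounds on the damping sequence each follow in a few further lines, with explicit constants.

## 1 Introduction

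In high-dimensional regression, sparse estimates are often obtained by minimizing a convex loss plus a penalty. With the SCAD [1] or MCP [2] penalty the objective may be nonconvex, and the classical guarantees for accelerated first-order methods no longer apply.

Nesterov [3] introduced acceleration for smooth convex problems, and Beck and Teboulle [4] treated composite convex problems with the same momentum recursion. Ghadimi and Lan [5] allowed a smooth nonconvex term and proved a complexity bound for a whole family of hyperparameters. Yang, Asgharian and Bhatnagar [6] applied this method to sparse learning and asked which member of the family makes the bound smallest. Their main result [6, Theorem 1] selects Nesterov's recursion, with a step size equal to two thirds of the reciprocal Lipschitz constant. Their proof solves a max–min problem at each iteration and then argues by induction that every damping parameter should be as large as possible.

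The closest other work known to us is that of Kim and Fessler [7, Section 3.4]. They consider positive sequences with first term $1$ and $u_k^2\le u_1+\dots+u_k$. They remark, without writing out a proof, that equality at every step gives their best bound, that is, the largest sum. This suggests a second route to the theorem of [6]: change variables to obtain such a sequence, solve the quadratic constraint, and compare partial sums by induction.

This note gives a direct proof that avoids both constructions (Theorem 1). The device of examining a point where a maximum is attained is borrowed from the usual proofs of discrete maximum principles. The optimal setting is due to [6], and its recursion to [3]. Our contribution is the argument, together with uniqueness and the removal of one hypothesis. We also give brief proofs of the two companion theorems of [6] (Theorems 2 and 3).

Sections 2 and 3 describe the problem, the algorithm and the idea of the proof. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A, and none relies on a cited result.

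## 2 Motivation and Setup

We use the notation of [6]. The problem is

$$
\min_{x\in\mathbb R^{q+1}}\ \Psi(x)+\chi(x),\qquad \Psi=f+h .
$$

Here $f$ is convex, $h$ may be nonconvex, and their gradients are Lipschitz with constants $L_f$ and $L_h$. The function $\chi$ is proper, closed and convex, and its domain lies in the ball $\|x\|\le M$. For SCAD and MCP, $f$ is the loss, $\chi$ is the $\ell_1$ part of the penalty restricted to a bounded domain, and $h$ is the smooth concave remainder.

Throughout, $x^*$ is a minimizer, $x_0$ is the starting point, and

$$
L:=L_\Psi=L_f+L_h>0,\qquad D:=\|x_0-x^*\| .
$$

When $h=0$ we take $L_h=0$.

## 3 The Accelerated Gradient Algorithm

Subsection 3.1 recalls the algorithm and the bound to be minimized. Subsection 3.2 explains how we compare two choices of hyperparameters.

### 3.1 Nonconvex Accelerated Gradient Method

Fix a number of iterations $N\ge1$. A *setting* consists of positive numbers $\alpha_k,\delta_k,\omega_k$ for $1\le k\le N$, with $\alpha_1=1$ and $\alpha_k<1$ for $k\ge2$. Write

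$$
\mathcal P(x,y,c)=\arg\min_u\Big\{\langle y,u\rangle+\frac1{2c}\|u-x\|^2+\chi(u)\Big\}.
$$

Starting from $x_0^{ag}=x_0$, the algorithm of [5] computes

$$
\begin{aligned}
x_k^{md}&=(1-\alpha_k)x_{k-1}^{ag}+\alpha_kx_{k-1},\\
x_k&=\mathcal P\big(x_{k-1},\nabla\Psi(x_k^{md}),\delta_k\big),\\
x_k^{ag}&=\mathcal P\big(x_k^{md},\nabla\Psi(x_k^{md}),\omega_k\big).
\end{aligned}
$$

Let $\Gamma_1=1$ and $\Gamma_k=(1-\alpha_k)\Gamma_{k-1}$ for $k\ge2$. We call a setting *admissible* if

$$
\alpha_k\delta_k\le\omega_k<\frac1L\qquad(1\le k\le N) \tag{1}
$$

and

$$
\frac1{\delta_1}=\frac{\alpha_1}{\delta_1\Gamma_1}\ge\frac{\alpha_2}{\delta_2\Gamma_2}\ge\dots\ge\frac{\alpha_N}{\delta_N\Gamma_N}. \tag{2}
$$

For an admissible setting, Ghadimi and Lan [5, Theorem 2] bound the smallest squared norm of the gradient mapping, $\min_{k\le N}\|x_k^{md}-x_k^{ag}\|^2/\omega_k^2$, by

$$
B_N:=\Bigg[\sum_{k=1}^N\frac{\omega_k(1-L\omega_k)}{\Gamma_k}\Bigg]^{-1}\Bigg[\frac{D^2}{\delta_1}+\frac{2L_hK}{\Gamma_N}\Bigg]. \tag{3}
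$$

This is the *complexity upper bound*. The constant $K$ is $\|x^*\|^2+2M^2$ in the arXiv version of [5] and is quoted as $\|x^*\|^2+M^2$ in [6]. Our results hold for any constant $K\ge0$.

Condition (1) is displayed in [6] for $k\le N-1$, but both [5] and Lemma 1 of [6] also impose it at $k=N$, as we do. This is necessary. Otherwise, for $h=0$ and $N\ge2$, taking $\alpha_N\to1$ with $\delta_N$ large would send $B_N$ to zero.

### 3.2 Hyperparameters for Nonconvex Accelerated Gradient Method

The setting proposed in [6] is

$$
\bar\alpha_1=1,\qquad
\bar\alpha_{k+1}=\frac{2}{1+\sqrt{1+4/\bar\alpha_k^2}},\qquad
\bar\delta_k=\frac{\bar\omega}{\bar\alpha_k},\qquad
\omega_k=\bar\omega=\frac2{3L}. \tag{4}
$$

Clearly $0<\bar\alpha_k<1$ for $k\ge2$. Squaring $2/\bar\alpha_k-1=\sqrt{1+4/\bar\alpha_{k-1}^2}$ puts the recursion in its familiar form

$$
\bar\alpha_k^2=(1-\bar\alpha_k)\,\bar\alpha_{k-1}^2\qquad(k\ge2). \tag{5}
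$$

One might hope to prove optimality by showing that $\alpha_k\le\bar\alpha_k$ for every admissible setting with $\delta_1=\omega_k=\omega$. That inequality is false. For $N=3$ and $0<\omega<1/L$, take

$$
(\alpha_k)=\big(1,\tfrac12,\tfrac12\big),\qquad(\delta_k)=(\omega,\omega,2\omega),\qquad(\Gamma_k)=\big(1,\tfrac12,\tfrac14\big).
$$

Conditions (1) and (2) hold, yet $\alpha_3=0.5>\bar\alpha_3\approx0.456$. A smaller damping parameter at one step can therefore allow a larger one later. The induction in [6] substitutes $\delta_k/\delta_{k+1}=\alpha_{k+1}/\alpha_k$, which fails here, so it needs a further argument to exclude such competitors.

We instead compare $\Gamma_k$ with $\bar\alpha_k^2$. At an index where $\bar\alpha_k^2/\Gamma_k$ is largest, the reverse inequality $\bar\alpha_k\le\alpha_k$ holds automatically. The product of (1) and (2) then bounds the ratio.

## 4 Theoretical Analysis of the Algorithm

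In the main theorem, the step size $\omega$ and both sequences $\{\alpha_k\}$ and $\{\delta_k\}$ are free to vary.

**Theorem 1.** *Let $h=0$ and $N\ge1$. The setting (4) is admissible and minimizes $B_N$ among all admissible settings with a constant step size $\omega_k=\omega$. The minimum is*

$$
\frac{27L^2D^2}{4\sum_{k=1}^N\bar\alpha_k^{-2}}.
$$

*If $D>0$, no other such setting attains it.*

*Proof.* See Appendix A.1. ∎

Theorem 1 of [6] asserts optimality within the smaller class where also $\delta_1=\omega$. The setting (4) belongs to that class, so their theorem follows. The choice $\delta_1=\omega$, motivated informally in [6], is thus a consequence of optimality.

The next result contains the $O(1/N)$ rate of [6, Theorem 2], both for a general setting in the convex case and for the setting (4) in the nonconvex case.

**Theorem 2.** *If $h=0$, every admissible setting with $\delta_1=\omega_k=\omega$ satisfies*

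$$
B_N\le \frac{D^2}{\omega^2(1-L\omega)N}.
$$

*For arbitrary $h$, the setting (4) satisfies*

$$
B_N\le\frac{81L^2D^2}{(N+1)^3}+\frac{27LL_hK}{N+1}.
$$

*Proof.* See Appendix A.2. ∎

Ghadimi and Lan [5] obtained the same orders in $N$ for their own setting. Our last result describes how quickly the optimal damping sequence vanishes.

**Theorem 3.** *For every $k\ge1$,*

$$
\frac{2}{k+1+\frac12\log k}\le\bar\alpha_k\le\frac2{k+1}. \tag{6}
$$

*In particular, if $a>0$ and $0<b<1$ satisfy $a(1-b)2^{2-b}-ab(1-b)2^{-b}\ge1$, then*

$$
\bar\alpha_k>\frac{2}{(1+ak^{-b})k+1}. \tag{7}
$$

*Proof.* See Appendix A.3. ∎

Inequality (7) and the upper bound in (6) make up [6, Theorem 3]. The estimate $\bar\alpha_k^{-1}-(k+1)/2=O(\log k)$ of [6, Corollary 1] can be read from (6), with no optimization over $a$ and $b$. The logarithmic behaviour itself is known. Finch [9, Section 2], following Popa [8], records that $\bar\alpha_k^{-1}-k/2-\frac14\log k$ converges, so the coefficient of $\log k$ in (6) cannot be reduced.

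## 5 Discussion

The optimality of (4) rests on two facts. The ratio $\bar\alpha_k^2/\Gamma_k$ never exceeds $\omega/\delta_1$, and $\omega^2(1-L\omega)$ is largest at $\omega=2/(3L)$. Because the first fact holds for every $k$, the same setting is optimal for every number of iterations.

As in [6], optimality refers to the upper bound (3) with $h=0$ and a constant step size. We make no optimality claim for variable step sizes, for $L_h>0$, or for the actual worst-case performance of the algorithm.

## A Proofs

### A.1 Proof of Theorem 1

Take an admissible setting with $\omega_k=\omega$, and put $r_k=\bar\alpha_k^2/\Gamma_k$. By (5) and the definition of $\Gamma_k$,

$$
r_1=1,\qquad\frac{r_k}{r_{k-1}}=\frac{1-\bar\alpha_k}{1-\alpha_k}\quad(k\ge2). \tag{8}
$$

Let $r_m$ be the largest of $r_1,\dots,r_N$. Then $\bar\alpha_m\le\alpha_m$: both equal $1$ if $m=1$, and otherwise this follows from $r_m\ge r_{m-1}$ and (8). Hence (1) and (2) give, for every $k\le N$,

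$$
r_k\le r_m\le\frac{\alpha_m^2}{\Gamma_m}=(\alpha_m\delta_m)\cdot\frac{\alpha_m}{\delta_m\Gamma_m}\le\omega\cdot\frac1{\delta_1}. \tag{9}
$$

Since $h=0$, we have $B_N=D^2/S$, where

$$
S=\omega(1-L\omega)\sum_{k=1}^N\frac{\delta_1r_k}{\bar\alpha_k^2}
\ \le\ \omega^2(1-L\omega)\sum_{k=1}^N\frac1{\bar\alpha_k^2}
\ \le\ \frac4{27L^2}\sum_{k=1}^N\frac1{\bar\alpha_k^2}. \tag{10}
$$

The last step is the arithmetic–geometric mean inequality for $L\omega/2$, $L\omega/2$ and $1-L\omega$. It is an equality exactly when $\omega=\bar\omega$.

For the setting (4), the identity (8) gives $r_k=1$ for all $k$. Thus $\bar\alpha_k\bar\delta_k=\bar\omega<1/L$ and $\bar\alpha_k/(\bar\delta_k\Gamma_k)=1/\bar\omega$, so this setting is admissible. Since $\bar\delta_1=\bar\omega$, it attains equality throughout (10). This proves optimality and gives the minimum.

For uniqueness, let $D>0$. A minimizer must attain equality in (10), so $\omega=\bar\omega$ and $r_k=\omega/\delta_1$ for all $k$. Every index can then serve as $m$, and equality in (9) forces $\alpha_m=\bar\alpha_m$ and $\alpha_m\delta_m=\bar\omega$. ∎

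### A.2 Proof of Theorem 2

The first assertion follows from (3) and $\Gamma_k\le1$.

For the second, put $t_0=0$ and $t_k=1/\bar\alpha_k$ for $k\ge1$. The recursion becomes

$$
2t_k=1+\sqrt{1+4t_{k-1}^2},\qquad\text{so that}\qquad t_k=t_k^2-t_{k-1}^2\qquad(k\ge1). \tag{11}
$$

In particular $2t_k\ge1+2t_{k-1}$. Since $t_1=1$, it follows that $2t_k\ge k+1$. Comparing an upper Riemann sum with its integral gives

$$
\sum_{k=1}^Nt_k^2=\sum_{k=1}^Nt_k\,(t_k^2-t_{k-1}^2)\ge\int_0^{t_N^2}\sqrt u\,du=\frac23t_N^3.
$$

For the setting (4) we have $\Gamma_k^{-1}=t_k^2$ by (8), and $\bar\omega(1-L\bar\omega)=2/(9L)$. Therefore

$$
B_N\le\frac{27L}{4t_N^3}\Big[\frac{3LD^2}2+2L_hKt_N^2\Big]=\frac{81L^2D^2}{(2t_N)^3}+\frac{27LL_hK}{2t_N}.
$$

The claim follows from $2t_N\ge N+1$. ∎

### A.3 Proof of Theorem 3

The upper bound in (6) is the inequality $2t_k\ge k+1$ from Appendix A.2. For $j\ge2$, apply $\sqrt{1+s^2}\le s+1/(2s)$ in (11), with $s=2t_{j-1}\ge j$. This gives $2t_j-2t_{j-1}\le1+1/(2j)$. Summing over $j$,

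$$
2t_k\le k+1+\frac12\sum_{j=2}^k\frac1j\le k+1+\frac12\log k,
$$

which is the lower bound in (6).

The condition on $a$ and $b$ implies $4a(1-b)>1$. Since $e^u>2u$ for all real $u$, taking $u=(1-b)\log k$ yields

$$
ak^{1-b}>2a(1-b)\log k\ge\tfrac12\log k.
$$

Hence (6) implies (7). ∎

## References

[1] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96 (2001), 1348–1360.

[2] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* 38 (2010), 894–942.

[3] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady* 27 (1983), 372–376.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2 (2009), 183–202.

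[5] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Mathematical Programming* 156 (2016), 59–99. arXiv:1310.3787.

[6] K. Yang, M. Asgharian and S. Bhatnagar. Accelerated gradient methods for sparse statistical learning with nonconvex penalties. arXiv:2009.10629.

[7] D. Kim and J. A. Fessler. Another look at the fast iterative shrinkage/thresholding algorithm (FISTA). *SIAM Journal on Optimization* 28 (2018), 223–250. arXiv:1608.03861.

[8] D. Popa. Recurrent sequences and the asymptotic expansion of a function. *Gazeta Matematică, Seria A* 37 (2019), no. 3–4, 1–16.

[9] S. Finch. Iterated radical expansions and convergence. arXiv:2410.02114.
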